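# The Number of Trunk Networks in Operator Learning for American Options

Claude

*Autonomous unpublished manuscript*

**Abstract.** A branch–trunk neural operator expresses all of its outputs through one fixed list of trunk functions. We determine how long this list must be for the operator that sends a Lipschitz payoff on $\mathbb R^d$ to its American price surface. The model is any time-homogeneous, uniformly elliptic diffusion with bounded Lipschitz coefficients and a positive interest rate. In the $\mathcal S^2$ norm, accuracy $\varepsilon$ up to maturity takes $\Theta(\varepsilon^{-d})$ trunks, as it does for European options. On an interval that ends before maturity, the number is $\varepsilon^{-\gamma_d}$ up to logarithmic factors, where $\gamma_1=4/5$, $\gamma_2=10/7$, and $\gamma_d=d-1$ for $d\ge3$. For the mean-square error, $d-1$ is replaced by $2d/3$. The exponents do not depend on the model.

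## 1. Introduction

A neural operator is trained once and then evaluated on many input functions. In the branch–trunk design of Chen and Chen [6] and Lu et al. [18], an operator $\Gamma$ is approximated by

$$\Gamma(g)(y)\approx\sum_{k=1}^{N_1}\tilde a_k(\mathbf g)\,\tilde q_k(y),\tag{1.1}$$

where $\mathbf g$ lists the values of $g$ at finitely many sensors. Every output lies in the span of the trunks $\tilde q_k$, however large the branches $\tilde a_k$ are. The smallest possible $N_1$ is therefore governed by the Kolmogorov widths of the range of $\Gamma$.

Lanthaler, Mishra and Karniadakis [14] bounded the error of (1.1) from below by the covariance spectrum of the outputs. Slow decay is known for transport problems [15, 22], while holomorphic maps nearly preserve the decay rate of the widths of their inputs [8, 16]. Obstacle problems are not holomorphic in their data, and the rates of Schwab, Stein and Zech [25] treat them as general Lipschitz operators. For American options, reduced bases were developed in [4] and low-rank conditional expectations in [21]. We know of no work that determines the widths of the solution set of a parabolic obstacle problem with varying obstacle.

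Bayraktar, Feng, Zhang and Zhang [3] apply (1.1) to the American pricing operator on Lipschitz payoffs, with errors measured along the paths of the underlying process. With $d_2\ge d$ the number of inputs of a trunk, they take $N_1=O(\varepsilon^{-d_2})$ for a general Lipschitz operator and $N_1=O(\varepsilon^{-2d_2})$ for the American one. This raises the question of how many trunks early exercise really costs.

In this paper we answer that question. The minimal number of trunks is $\varepsilon^{-\gamma}$, with $\gamma$ given below. The first row holds up to constants, and the other two up to powers of $\log(1/\varepsilon)$.

| Error | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| $\mathcal S^2$, up to maturity | $1$ | $2$ | $d$ |
| $\mathcal S^2$, before maturity | $4/5$ | $10/7$ | $d-1$ |
| Mean square, before maturity | $4/5$ | $10/7$ | $2d/3$ |

A price surface has $d+1$ variables and is in general only Lipschitz, so a space-time grid uses $\varepsilon^{-d-1}$ functions. Before maturity, the whole surface needs fewer basis functions than the payoff alone.

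The upper bounds use the fact that the time derivative of the price behaves like the temperature in a Stefan problem [9, 20]. The exercise region plays the role of the ice, and it can only shrink as the time to maturity grows. We combine an energy argument for expanding domains, in the manner of Savaré [24], with an $L^1$ estimate and Kashin's theorem [10, 12]. For the lower bounds we hide many small concave peaks in the exercise region and let the exercise boundary sweep across them. In dimension two, $h^{-1}$ peaks of radius $h$ disappear from the price, each within a time of about $h^{1/2}$, and this produces the exponent $10/7$.

Section 2 fixes the model, and Section 3 defines the trunk count. Section 4 proves the upper bounds (Theorem 4.4). Section 5 proves the lower bounds (Theorem 5.1) and compares them with the European case.

## 2. Assumptions

Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration, and let $X^x$ solve

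$$dX_s=b(X_s)\,ds+\sigma(X_s)\,dW_s,\qquad X_0=x.$$

We write $X=X^0$, $a=\frac12\sigma\sigma^\top$ and $\langle x\rangle=1+|x|$.

**Assumption 2.1.** The coefficients $b,\sigma$ are bounded and Lipschitz, $a$ is uniformly positive definite, and the interest rate $r>0$ is constant.

This covers the log-prices in a nondegenerate multi-asset Black–Scholes model. The discounted generator is

$$\mathcal L=a:\nabla^2+b\cdot\nabla-r=\operatorname{div}(a\nabla\,\cdot\,)+\tilde b\cdot\nabla-r,$$

where $\tilde b=b-\operatorname{div}a$ is bounded.

**Definition 2.2 (Input space and operator).** Let $\mathcal G$ be the set of $1$-Lipschitz functions $g:\mathbb R^d\to\mathbb R$ with $|g(0)|\le1$. For Lipschitz $g$, set

$$v_g(t,x)=\sup_{\tau\le t}\mathbb E\big[e^{-r\tau}g(X^x_\tau)\big],\qquad \Gamma^A(g)(s,x)=v_g(T-s,x),$$

where $\tau$ ranges over stopping times. Thus $t$ is the time to maturity and $s$ is calendar time.

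**Definition 2.3 (Output norms).** For $0<T_0\le T$ and a fixed $R>0$, let

$$\|u\|_{\mathcal S^2}^2=\mathbb E\Big[\sup_{0\le s\le T_0}|u(s,X_s)|^2\Big],\qquad \|u\|_{L^2}^2=\int_0^{T_0}\!\!\int_{[-R,R]^d}|u|^2\,dx\,ds .$$

For $T_0=T$, the first is the output norm of [3]. The second is a continuous version of their training loss. Constants $c,C>0$ may change from line to line and depend only on $d,b,\sigma,r,T,T_0,R$.

**Lemma 2.4.** Let $g,g'$ be Lipschitz.

1. We have $v_{\kappa g}=\kappa v_g$ for $\kappa>0$, and $\|v_g-v_{g'}\|_\infty\le\|g-g'\|_\infty$.
2. If $g\in\mathcal G$ and $t\le4T$, then $|\nabla v_g|\le C$ and $0\le v_g(t,x)-g(x)\le C\langle x\rangle\sqrt t$.
3. The function $v_g$ is continuous, $e^{-rs}v_g(t-s,X^x_s)$ is a supermartingale, and $\partial_tv_g=\mathcal Lv_g$ classically on $\{v_g>g\}$.
4. For $0<s\le T$, the transition density satisfies $cs^{-d/2}e^{-C|x-y|^2/s}\le p_s(x,y)\le Cs^{-d/2}e^{-c|x-y|^2/s}$.

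Part 1 is immediate. Part 2 follows from $\mathbb E\sup_{s\le t}|X_s^x-X_s^y|\le C|x-y|$ and $\mathbb E\sup_{s\le t}|X^x_s-x|\le C\sqrt t$. Part 3 is classical optimal stopping theory [13, 23], and part 4 is Aronson's estimate [1]. We also use that $\sup_{s\le T}|X_s|$ has moments of all orders.

## 3. Branch–Trunk Architecture

**Definition 3.1 (Trunk count).** Let $N_{\mathcal S}(\varepsilon,T_0)$ be the least dimension of a linear space $E$ of continuous functions with finite $\mathcal S^2$ norm such that

$$\sup_{g\in\mathcal G}\ \inf_{q\in E}\|\Gamma^A(g)-q\|_{\mathcal S^2}\le\varepsilon .$$

Define $N_L(\varepsilon,T_0)$ in the same way with the $L^2$ norm.

Any network (1.1) with error $\varepsilon$ has at least this many trunks. The converse holds up to a constant in the error.

**Proposition 3.2.** There are finitely many sensors and ReLU networks $\tilde a_k,\tilde q_k$, $1\le k\le N_{\mathcal S}(\varepsilon,T_0)$, for which (1.1) has $\mathcal S^2$ error at most $3\varepsilon$ on $\mathcal G$. The same holds for $N_L$ and $L^2$.

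*Proof.* The moment bounds give $\|\Gamma^A(g)-\Gamma^A(g')\|\le C\sup_x|g-g'|/\langle x\rangle^2$ in either norm. Take as sensors a fine grid in a large ball. Then, for some $\delta>0$, the inequality $|\mathbf g-\mathbf g'|<\delta$ implies $\|\Gamma^A(g)-\Gamma^A(g')\|\le\varepsilon$ on $\mathcal G$.

The sensor vectors form a compact set. Cover it by finitely many $\delta$-balls centred at sensor vectors $\mathbf g_i$, and take a subordinate continuous partition of unity $\pi_i$. If $q^i\in E$ is within $\varepsilon$ of $\Gamma^A(g_i)$, then $\sum_i\pi_i(\mathbf g)q^i$ is within $2\varepsilon$ of $\Gamma^A(g)$.

Expand this sum in a basis of $E$, and cut the basis functions off outside a large ball. Then approximate the coefficients and the basis functions uniformly by continuous piecewise affine functions with finitely many pieces. These are ReLU networks [2], and the additional error can be made smaller than $\varepsilon$. ∎

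We use the exponents

$$\gamma_1=\beta_1=\tfrac45,\qquad \gamma_2=\beta_2=\tfrac{10}7,\qquad \gamma_d=d-1,\quad\beta_d=\tfrac{2d}3\quad(d\ge3).$$

## 4. Neural scaling of the trunk network

### 4.1 Regularity of the Price Surface

Let $Q_i=[2^{-i},4+i]\times[-1-i,1+i]^d$ for $i=0,1,2,3$. For $g\in\mathcal G$, $y\in\mathbb R^d$ and $0<\rho\le\sqrt{T/2}$, define

$$w(t,x)=\frac{v_g(\rho^2t,y+\rho x)-g(y)}{\rho\langle y\rangle}.\tag{4.1}$$

By Lemma 2.4, $|w|+|\nabla w|\le C$ on $Q_3$. Fix a smooth $\chi\ge0$ that equals one on $Q_0$ and is supported in the interior of $Q_1$. We regard $U=\chi w$ as a function on $(\mathbb R/2\pi\mathbb Z)^{1+d}$.

Let $\varphi$ be smooth and even, equal to one on $[-1,1]$ and supported in $(-2,2)$. For $\lambda\in\{1,2,4,\dots\}$, let $S_\lambda$ be the spatial Fourier multiplier $\prod_i\varphi(\xi_i/\lambda)$. Put $P_1=S_1$ and $P_\lambda=S_\lambda-S_{\lambda/2}$ for $\lambda\ge2$. Define $P'_\mu$ likewise in the time variable, and set $U_{\lambda\mu}=P_\lambda P'_\mu U$.

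**Proposition 4.1.** Uniformly in $g,y,\rho$,

$$\|\partial_tw\|_{L^\infty(Q_1)}+\|\nabla\partial_tw\|_{L^2(Q_1)}\le C,\tag{4.2}$$

$$\|U_{\lambda\mu}\|_2^2\le C\lambda^{-3}\mu^{-1},\tag{4.3}$$

$$\|U_{\lambda\mu}\|_2^2\le C\lambda^{-2}\mu^{-3}.\tag{4.4}$$

If $d=1$, then also

$$\|U_{\lambda\mu}\|_2^2\le C\lambda^{-3}\mu^{-2}.\tag{4.5}$$

*Proof.* **Step 1 (penalization).** Suppose first that $b,\sigma,g\in C_b^\infty$. Fix $K>\|\mathcal Lg\|_\infty$ and consider

$$\partial_tv^n=\mathcal Lv^n+Ke^{-n(v^n-g)},\qquad v^n(0,\cdot)=g .$$

The functions $g$ and $g+2Kt$ are a subsolution and a supersolution. Hence there is a smooth solution $v^n\ge g$, with bounded derivatives on bounded time intervals. For every $\tau\le t$, Itô's formula gives

$$v^n(t,x)=\mathbb E\Big[e^{-r\tau}v^n(t-\tau,X^x_\tau)+K\int_0^\tau e^{-rs}e^{-n(v^n-g)(t-s,X^x_s)}ds\Big].$$

Thus $v^n\ge v_g$. Stopping when $v^n-g$ is first at most $\delta$ gives $v^n\le v_g+\delta+Kte^{-n\delta}$. So $v^n\to v_g$ uniformly for $t\le4T$.

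The derivative $\theta=\partial_tv^n$ solves

$$\partial_t\theta=\mathcal L\theta-nKe^{-n(v^n-g)}\theta,\qquad\theta(0,\cdot)=\mathcal Lg+K\ge0 .$$

Therefore $\theta\ge0$, and the potential $nKe^{-n(v^n-g)}$ is nonincreasing in $t$.

For general data, mollify $b,\sigma$, and truncate and mollify $g$. The constants in Assumption 2.1 remain under control, and the value functions converge locally uniformly by stability of the SDE.

After the rescaling (4.1), $w$ is thus a uniform limit on $Q_3$ of smooth functions $\hat w$ with $|\hat w|\le C$ and $\theta:=\partial_t\hat w\ge0$ that satisfy

$$\operatorname{div}(a\nabla\hat w)\le\theta+C(1+|\nabla\hat w|),\tag{4.6}$$

$$\partial_t\theta-\operatorname{div}(a\nabla\theta)+V\theta=\tilde b\cdot\nabla\theta,\qquad V\ge0,\quad\partial_tV\le0 .\tag{4.7}$$

For the rest of this proof, $a$ and $\tilde b$ denote the rescaled smooth coefficients. Their bounds, and the ellipticity and Lipschitz constants of $a$, are uniform. The discount term is included in $V$. No constant below depends on the size of $V$.

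**Step 2 (local bounds).** By (4.7), $\theta$ is a nonnegative subsolution of a uniformly parabolic equation with bounded drift. Moser's local maximum estimate [17, Chapter VI] gives

$$\sup_{Q_2}\theta\le C\int_{Q_3}\theta\le C\|\hat w\|_{L^\infty(Q_3)}\le C.$$

Caccioppoli's inequality then gives $\|\nabla\theta\|_{L^2(Q_1)}\le C$. These bounds pass to the limit and prove (4.2).

By (4.6), the function $C_1(1+|\nabla\hat w|)-\operatorname{div}(a\nabla\hat w)$ is nonnegative on $Q_2$ for some constant $C_1$. Let $\zeta\ge0$ be a spatial cutoff supported in $(-3,3)^d$ and equal to one on $[-2,2]^d$. At a fixed time, test this function against $\zeta^2(\|\hat w\|_\infty-\hat w)$ to obtain $\int\zeta^2|\nabla\hat w|^2\le C$. Then test it against $\zeta^2$ to bound its mass. This yields

$$\|\nabla\hat w(t)\|_{L^2([-2,2]^d)}+\|\operatorname{div}(a\nabla\hat w(t))\|_{L^1([-2,2]^d)}\le C,\qquad \tfrac12\le t\le5.\tag{4.8}$$

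**Step 3 (monotonicity of the potential).** The compactly supported function $\phi=\chi\theta\ge0$ satisfies

$$\partial_t\phi-\operatorname{div}(a\nabla\phi)+V\phi=F,$$

where $F=\chi\tilde b\cdot\nabla\theta-2a\nabla\chi\cdot\nabla\theta+\theta(\partial_t\chi-\operatorname{div}(a\nabla\chi))$. By Step 2, $\|F\|_2\le C$. Multiplying by $\partial_t\phi$ and integrating gives

$$\|\partial_t\phi\|_2^2-\tfrac12\iint\partial_tV\,\phi^2=\iint F\,\partial_t\phi .$$

Since $\partial_tV\le0$, we get $\|\partial_t\phi\|_2\le C$. Thus

$$-\operatorname{div}(a\nabla\phi)+V\phi=G,\qquad\|G\|_2\le C,$$

with $G=F-\partial_t\phi$. Integration in $x$ gives $\int V\phi=\int G$. As $V\phi\ge0$, it follows that $\|\operatorname{div}(a\nabla\phi(t))\|_{L^1}\le2\|G(t)\|_{L^1}$.

Extend $V$ to all times, keeping it nonnegative and nonincreasing, and let $\mathcal E_t(f)=\int(a\nabla f\cdot\nabla f+V(t)f^2)\,dx$. For $s>0$, put $f=\phi(t+s)-\phi(t)$. Expanding the square gives

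$$\mathcal E_{t+s}(f)=\mathcal E_{t+s}(\phi(t))-\mathcal E_{t+s}(\phi(t+s))+2\int G(t+s)f\,dx .$$

The first term on the right is at most $\mathcal E_t(\phi(t))$. After this replacement, the first two terms cancel on integration over $t\in\mathbb R$. Hence

$$\|\nabla\phi(\cdot+s)-\nabla\phi\|_2^2\le Cs\,\|G\|_2\|\partial_t\phi\|_2\le Cs .$$

Let $\hat U=\chi\hat w$, so that $\partial_t\hat U=\phi+\hat w\,\partial_t\chi$. Step 2 controls the second summand, and we conclude that

$$\|\nabla\partial_t\hat U\|_2+\|\operatorname{div}(a\nabla\partial_t\hat U)\|_{L^2_tL^1_x}\le C,\tag{4.9}$$

$$\|\nabla\partial_t\hat U(\cdot+s)-\nabla\partial_t\hat U\|_2^2\le C|s| .\tag{4.10}$$

By integration in time, (4.9) also holds with $\hat U$ in place of $\partial_t\hat U$.

**Step 4 (frequency blocks).** Periodize $\hat U$, and extend $a$ from $[-2,2]^d$ to a periodic, Lipschitz, uniformly elliptic matrix. Let $k_\lambda$ be the convolution kernel of $P_\lambda$ on $\mathbb R^d$. We have

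$$a\nabla P_\lambda f-P_\lambda(a\nabla f)=\int k_\lambda(x-x')\,(a(x)-a(x'))\,\nabla f(x')\,dx' ,$$

and $\int(|k_\lambda|+|x||\nabla k_\lambda|)\le C$. Taking the divergence gives

$$\|\operatorname{div}(a\nabla P_\lambda f)\|_1\le C\big(\|\operatorname{div}(a\nabla f)\|_1+\|\nabla f\|_1\big).$$

For $\mu\ge2$, the operator $P'_\mu$ is $\mu^{-1}\partial_t$ followed by convolution with a kernel of bounded $L^1$ norm. So (4.9) yields, for all $\lambda,\mu$,

$$\|\operatorname{div}(a\nabla\hat U_{\lambda\mu})\|_{L^2_tL^1_x}\le C\mu^{-1}.\tag{4.11}$$

Let $\lambda\ge2$ and $f=\hat U_{\lambda\mu}(t,\cdot)$. Integration by parts gives

$$\lambda^2\|f\|_2^2\le C\int a\nabla f\cdot\nabla f\le C\|f\|_\infty\|\operatorname{div}(a\nabla f)\|_1 .\tag{4.12}$$

Integrate in $t$, use (4.11), and let $\hat w\to w$. We obtain $\lambda^2\|U_{\lambda\mu}\|_2^2\le C\mu^{-1}\|U_{\lambda\mu}\|_\infty$. Since $U$ is Lipschitz in $(t,x)$, we have $\|U_{\lambda\mu}\|_\infty\le C/\max(\lambda,\mu)$. This proves (4.3).

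If $d=1$, then $f$ has $O(\lambda)$ Fourier modes, so $\|f\|_\infty\le C\lambda^{1/2}\|f\|_2$. Now (4.12) gives $\|f\|_2\le C\lambda^{-3/2}\|\operatorname{div}(a\nabla f)\|_1$, and (4.5) follows from (4.11). For $\lambda=1$, both (4.3) and (4.5) follow from $\|U_{1\mu}\|_\infty\le C/\mu$.

Finally, for $\mu\ge2$ the kernel of $P'_\mu$ has mean zero, so (4.10) gives $\|P'_\mu\nabla\partial_t\hat U\|_2\le C\mu^{-1/2}$. Hence $\|\nabla P'_\mu\hat U\|_2\le C\mu^{-3/2}$, which also holds for $\mu=1$. This proves (4.4) for $\lambda\ge2$. For $\lambda=1$, use Poincaré's inequality, since $P'_\mu\hat U$ vanishes for $x\notin[-2,2]^d$. ∎

### 4.2 Function Approximation

We reduce the approximation of each block to a finite-dimensional problem, following the discretization method of Maiorov [19].

**Lemma 4.2 (Kashin [12]; Garnaev and Gluskin [10]).** There is an absolute constant $C$ such that, for $1\le n\le m$, some subspace $Y\subset\mathbb R^m$ of dimension at most $n$ satisfies

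$$\operatorname{dist}_{\ell^\infty}(u,Y)\le C\sqrt{\frac{\log(em/n)}{n}}\;|u|\qquad\text{for all }u\in\mathbb R^m ,$$

where $|u|$ is the Euclidean norm.

**Theorem 4.3.** For $0<\eta<1$ there are spaces $E_\eta,E'_\eta$ of trigonometric polynomials with

$$\dim E_\eta\le C\eta^{-\gamma_d}\log^7(2/\eta),\qquad\dim E'_\eta\le C\eta^{-\beta_d}\log^C(2/\eta),$$

such that every function (4.1) is within $\eta$ of $E_\eta$ in $L^\infty(Q_0)$, and within $\eta$ of $E'_\eta$ in $L^2(Q_0)$.

*Proof.* Put $\Lambda=\log(2/\eta)$. Since $U$ is Lipschitz, the sum of the blocks with $\lambda,\mu\le C/\eta$ is within $\eta/2$ of $U$ in both norms. There are $O(\Lambda^2)$ such blocks, so it suffices to approximate each within $\eta_1=c\eta/\Lambda^2$.

Let $m=8^{d+1}\lambda^d\mu$, and let $e_{\lambda\mu}$ be the smallest applicable bound in (4.3)–(4.5). Then

$$e_{\lambda\mu}\le Cm^{-2/\beta_d}.\tag{4.13}$$

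Indeed, for $d=1$ the geometric mean of (4.4) and (4.5) is $C(\lambda\mu)^{-5/2}$. For $d=2$ we use

$$(\lambda^{-3}\mu^{-1})^{4/5}(\lambda^{-2}\mu^{-3})^{1/5}=(\lambda^2\mu)^{-7/5}.$$

For $d\ge3$ we use $\lambda^{-3}\mu^{-1}\le(\lambda^d\mu)^{-3/d}$.

To construct $E'_\eta$, discard the blocks with $e_{\lambda\mu}\le\eta_1^2$. Each remaining block lies in a fixed space of dimension at most $m\le C\eta_1^{-\beta_d}$. Take the sum of these spaces.

To construct $E_\eta$, sample $p=U_{\lambda\mu}$ on the uniform grid $Z$ with $8\mu$ points in time and $8\lambda$ points in each space direction. Exactness of the trapezoidal rule gives

$$\sum_{z\in Z}p(z)^2\le Cm\,e_{\lambda\mu},\qquad p=\frac1m\sum_{z\in Z}p(z)\,\mathcal K(\cdot-z),$$

where $\mathcal K$ has Fourier coefficients $\varphi(\xi_0/2\mu)\prod_{i\ge1}\varphi(\xi_i/2\lambda)$. The rapid decay of this kernel gives $m^{-1}\sum_z|\mathcal K(\cdot-z)|\le C$, so reconstruction is bounded from $\ell^\infty$ to $L^\infty$.

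Apply it to the subspace of Lemma 4.2, or to all of $\mathbb R^m$ if that is smaller. The block is then approximated uniformly within $\eta_1$ by a fixed space of dimension at most

$$1+C\Lambda\,m\min\{1,e_{\lambda\mu}\eta_1^{-2}\}.$$

For $d\le2$, the inequality $\min\{1,u\}\le u^{\beta_d/2}$ and (4.13) bound this by $C\Lambda\eta_1^{-\gamma_d}$. For $d\ge3$, (4.3) bounds it by $C\Lambda\lambda^{d-3}\eta_1^{-2}$. In both cases it is at most $C\Lambda^5\eta^{-\gamma_d}$. Summing over the blocks completes the proof. ∎

### 4.3 Operator Approximation

**Theorem 4.4 (Upper bounds).** Let Assumption 2.1 hold and let $0<\varepsilon<1/2$. Then

$$N_{\mathcal S}(\varepsilon,T)\le C\varepsilon^{-d}.$$

If $T_0<T$, then

$$N_{\mathcal S}(\varepsilon,T_0)\le C\varepsilon^{-\gamma_d}\log^7(1/\varepsilon),\qquad N_L(\varepsilon,T_0)\le C\varepsilon^{-\beta_d}\log^C(1/\varepsilon).$$

*Proof.* For the $\mathcal S^2$ bounds it suffices, by the moment estimates and a rescaling of $\varepsilon$, to approximate $v_g$ with pointwise error $C\varepsilon\langle x\rangle^{2d+1}$.

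**Step 1 (localization).** For $j\ge1$, put $\rho_j=(2^{-j}T)^{1/2}$. Products of hat functions in $\log t$ and in $x$ give a partition of unity $\pi_{j,y}$ on $(0,T]\times\mathbb R^d$. It is indexed by $j\ge1$ and $y\in\rho_j\mathbb Z^d$, and $\pi_{j,y}$ is supported in the cylinder

$$[\rho_j^2,4\rho_j^2]\times\big(y+[-\rho_j,\rho_j]^d\big).$$

Call $(j,y)$ *active* if $\eta_{j,y}:=\varepsilon\langle y\rangle^{2d}/\rho_j<1$. There are finitely many active pairs, and each has $\rho_j>\varepsilon$.

On an active cylinder, the constants together with the rescaled space $E_{\eta_{j,y}}$ approximate $v_g$ within $\rho_j\langle y\rangle\eta_{j,y}=\varepsilon\langle y\rangle^{2d+1}$. We take their products with $\pi_{j,y}$ as trunks. It remains to approximate $\pi_*v_g$, where $\pi_*=1-\sum_{\rm active}\pi_{j,y}$.

**Step 2 (before maturity).** If $T_0<T$, only the finitely many $j$ with $4\rho_j^2\ge T-T_0$ matter. On their inactive cylinders, $|v_g|\le C\langle x\rangle\le C\varepsilon\langle x\rangle^{2d+1}$, so $\pi_*v_g$ can be dropped. Since $2d\gamma_d>d$, the number of trunks is at most

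$$C\log^7(1/\varepsilon)\sum_{j,y}\eta_{j,y}^{-\gamma_d}\le C\varepsilon^{-\gamma_d}\log^7(1/\varepsilon).$$

For the $L^2$ bound, a fixed finite number of cylinders meet the domain. We use the constants and $E'_{c\varepsilon}$ on each.

**Step 3 (up to maturity).** Where $\pi_*>0$, either $t=0$ or the point lies in an inactive cylinder. There Lemma 2.4 gives $|v_g-g|\le C\varepsilon\langle x\rangle^{2d+1}$.

To approximate $g$, consider the cubes $y+[-1,1]^d$, $y\in\mathbb Z^d$. If $\varepsilon\langle y\rangle^{2d}<1$, use multilinear interpolation with a mesh of that order. Otherwise use zero. Gluing with hat functions gives a space $E_0$ of dimension at most $C\sum_y(\varepsilon\langle y\rangle^{2d})^{-d}\le C\varepsilon^{-d}$. It approximates every $g\in\mathcal G$ within $C\varepsilon\langle x\rangle^{2d+1}$. We add $\pi_*E_0$ to the trunks.

Since $\gamma_d<d$, we may fix $\gamma\in(\gamma_d,d)$ and absorb the logarithm of Theorem 4.3. The active cylinders contribute at most

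$$C\sum_{\rm active}\eta_{j,y}^{-\gamma}\le C\varepsilon^{-\gamma}\sum_{\rho_j>\varepsilon}\rho_j^{\gamma-d}\le C\varepsilon^{-d}$$

trunks. ∎

## 5. Lower bounds from the free boundary

**Theorem 5.1 (Lower bounds).** Let Assumption 2.1 hold and let $\varepsilon>0$ be sufficiently small.

(a) We have $N_{\mathcal S}(\varepsilon,T)\ge c\varepsilon^{-d}$.

(b) If $T_0<T$, then $N_{\mathcal S}(\varepsilon,T_0)$ and $N_L(\varepsilon,T_0)$ are both at least $c\varepsilon^{-\beta_d}$ for $d\ne2$, and at least $c\varepsilon^{-10/7}\log^{-1/7}(1/\varepsilon)$ for $d=2$.

(c) If $T_0<T$ and $d\ge3$, then $N_{\mathcal S}(\varepsilon,T_0)\ge c\varepsilon^{-(d-1)}\log(1/\varepsilon)$.

By homogeneity, we may use payoffs in $C\mathcal G$. For the constructions, assume $T_0<T$ and put

$$I=[T-T_0,\,T-T_0/2],\qquad t_*=T-\tfrac34T_0,\qquad\delta_0=\min\{1,R,T_0/16\},\qquad B_0=B(0,\delta_0).$$

Then $[t_*-4\delta_0,t_*+4\delta_0]\subset I$. By the lower bound on the transition density, both output norms of $u$ are at least

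$$c\,\|u(T-\cdot,\cdot)\|_{L^2(I\times B_0)}.\tag{5.1}$$

### 5.1 An Exercise Boundary Moving at Unit Speed

Choose $x_*$ with $|x_*|=1+t_*$, and write $\varrho(x)=|x-x_*|$. For $\alpha\in[1,1+\delta_0]$, let $t_\alpha(x)=\varrho(x)-\alpha$. On $B_0$ this function takes values in $[t_*-2\delta_0,t_*+\delta_0]$.

The next lemma gives payoffs whose exercise boundary passes $x$ at time $t_\alpha(x)$, and shows that this persists under perturbation. The construction is Duvaut's transformation [9]. The stability argument is a probabilistic form of the usual nondegeneracy argument for coincidence sets; see [5].

**Lemma 5.2.** There are constants $m_0,K>0$ and payoffs $\bar g_\alpha\in C\mathcal G$, belonging to $W^{2,p}_{\rm loc}$ for all finite $p$, with $m_0\le-\mathcal L\bar g_\alpha\le C$ on $B_0$ and the following property. Let $0<D\le\delta_0/2$, and let $\Phi\in W^{2,\infty}$ satisfy

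$$\mathcal L\Phi\le m_0/2,\qquad K\|\Phi\|_\infty\le D^2 .$$

Set $g=\bar g_\alpha+\Phi$. Then, for $|x|<\delta_0/2$ and $0\le t\le T$,

$$v_g(t,x)=g(x)\ \text{ if }t\le t_\alpha(x)-D,\qquad v_g(t,x)>g(x)\ \text{ if }t\ge t_\alpha(x)+D .$$

*Proof.* **Step 1 (construction).** Solve $\partial_t\Theta=\mathcal L\Theta$ in the expanding ball $\{\varrho(x)<t\}$, $t>1/2$, with zero lateral values. Take a smooth, nonnegative, nonzero initial value with compact support in $\{\varrho<1/2\}$.

The substitution $x=x_*+ty$ gives a uniformly parabolic Dirichlet problem with Lipschitz coefficients on a fixed ball, on every bounded time interval. By Schauder theory, $\Theta$ is $C^{1,2}$ up to the boundary. The strong maximum principle and Hopf's lemma give

$$\Theta(t,x)\ge c\,(t-\varrho(x)),\qquad\varrho(x)\le t,\quad1\le t\le T+2;\tag{5.2}$$

see [17, Chapters II and V]. Extend $\Theta$ by zero. For $1\le t\le T+2$, set

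$$H(t,x)=\int_1^t\Theta(s,x)\,ds,\qquad m(x)=-\mathbf 1_{\{1<\varrho<T+2\}}\;a\nabla\varrho\cdot(\nabla\Theta)(\varrho(x),x),$$

where $\nabla\Theta$ is the interior trace. By (5.2), $c\le m\le C$ on $\{1<\varrho<T+2\}$.

For $\varrho(x)<t$, the integral defining $H$ runs from $\max\{1,\varrho(x)\}$ to $t$. Its first spatial derivative has no boundary term, and $\nabla H$ is Lipschitz. Its second derivative has the boundary term $-\nabla\Theta\otimes\nabla\varrho$ where $1<\varrho<t$. Hence, almost everywhere,

$$(\partial_t-\mathcal L)H=\Theta(1,\cdot)-m\mathbf 1_{\{\varrho<t\}} .$$

There is a bounded Lipschitz function $F$, in $W^{2,p}_{\rm loc}$ for all finite $p$, with $\mathcal LF=\Theta(1,\cdot)-m$. To obtain it, solve the Dirichlet problem on increasing balls. Since $r>0$, the maximum principle bounds the solutions uniformly. The interior $W^{2,p}$ estimates, which are uniform over unit balls, allow passage to a limit [11, Chapter 9].

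The function $\bar v=F+H$ is nondecreasing in $t$ and satisfies

$$(\partial_t-\mathcal L)\bar v=m\mathbf 1_{\{\varrho>t\}}\ge0 .$$

Put $\bar g_\alpha=\bar v(\alpha,\cdot)$, and fix $t\le T$. By Itô's formula for functions with Sobolev derivatives [13, Section 2.10], the process $e^{-rs}\bar v(\alpha+t-s,X^x_s)$, $s\le t$, is a supermartingale. It dominates $e^{-rs}\bar g_\alpha(X^x_s)$. It is a martingale until the first time that $\varrho(X^x_s)\ge\alpha+t-s$ or $s=t$, and at that time the two processes agree. Therefore

$$v_{\bar g_\alpha}(t,x)=\bar v(\alpha+t,x).$$

On a neighbourhood of $\overline{B_0}$ we have $\alpha<\varrho<T+2$, so $\bar g_\alpha=F$ and $\mathcal L\bar g_\alpha=-m$ there. This defines $m_0$. For $x\in\overline{B_0}$, (5.2) gives

$$v_{\bar g_\alpha}-\bar g_\alpha=0\ \text{ if }t\le t_\alpha(x),\qquad v_{\bar g_\alpha}-\bar g_\alpha\ge c\,(t-t_\alpha(x))^2\ \text{ if }t\ge t_\alpha(x).\tag{5.3}$$

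**Step 2 (stability).** Let $\delta=\|\Phi\|_\infty$. By Lemma 2.4, $v_g-g$ and $v_{\bar g_\alpha}-\bar g_\alpha$ differ by at most $2\delta$. For large $K$, the second assertion follows from (5.3).

Now let $t\le t_\alpha(x)-D$. By (5.3), $v_g-g\le2\delta$ on $[0,t]\times\overline{B(x,D)}$. Let $\varsigma$ be the exit time of $X^x$ from $B(x,D)$. For any $\tau\le t$, optional sampling and $\mathcal Lg\le-m_0/2$ give

$$\begin{aligned}\mathbb E[e^{-r\tau}g(X^x_\tau)]&\le\mathbb E\big[e^{-r(\tau\wedge\varsigma)}g(X^x_{\tau\wedge\varsigma})\big]+2\delta\,\mathbb P(\varsigma\le\tau)\\&\le g(x)-\tfrac12m_0e^{-rT}\,\mathbb E[\tau\wedge\varsigma]+2\delta\,\mathbb P(\varsigma\le\tau).\end{aligned}$$

Moreover,

$$D^2\,\mathbb P(\varsigma\le\tau)\le\mathbb E|X^x_{\tau\wedge\varsigma}-x|^2\le C\,\mathbb E[\tau\wedge\varsigma].$$

For large $K$ the expected reward is thus at most $g(x)$, which proves the first assertion. ∎

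### 5.2 Payoffs with Many Small Peaks

Lemma 5.2 bounds $\mathcal L\Phi$ only from above, so $\Phi$ may have sharp concave peaks. We use potentials of small balls, similar to the correctors of Cioranescu and Murat [7]. For small $h>0$, define

$$(\ell,\delta)=\begin{cases}(K_1h,\ \ell^2),&d=1,\\(h^{1/2},\ h\log(1/h)),&d=2,\\(h^{1-1/d},\ h),&d\ge3.\end{cases}$$

The constant $K_1\ge4$ will be fixed in Step 3 of the proof of Theorem 5.1. Constants introduced before that step do not depend on it. For small $h$ we have $4h\le\ell\le1$ and $\ell^dh^{1-d}\le1$.

**Lemma 5.3.** For each $z\in\mathbb R^d$ there are $\phi_z\in W^{2,\infty}$, vanishing outside $B(z,\ell/4)$, and a probability density $\nu_z$, vanishing outside $B(z,h/4)$, such that

$$0\le\phi_z\le C\delta,\qquad|\nabla\phi_z|\le C,\qquad|\mathcal L\phi_z+\ell^d\nu_z|\le C .$$

If $d\ge3$, then $\phi_z(x)\le Ch^{d-1}|x-z|^{2-d}$, and $\phi_z\ge c_1h$ on $B(z,c_1h)$ for a constant $c_1\in(0,1)$.

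*Proof.* Set

$$\phi(x)=\ell^d\int_{|x|}^\infty\Big(\min\{1,(s/h)^d\}-\min\{1,(s/\ell)^d\}\Big)s^{1-d}\,ds .$$

This function vanishes for $|x|\ge\ell$, and direct computation gives

$$-\Delta\phi=d(\ell/h)^d\mathbf 1_{B(0,h)}-d\,\mathbf 1_{B(0,\ell)},\qquad0\le\phi\le C\delta,$$

$$|\nabla\phi|+|x||\nabla^2\phi|\le C\ell^dh^{1-d}\le C .$$

For $d\ge3$ we also have $\phi\le Ch^{d-1}|x|^{2-d}$, and $\phi\ge ch$ on $B(0,h)$.

Put $\phi_z(x)=c_z\,\phi(K_0a(z)^{-1/2}(x-z))$, with $K_0=4\sup|a|^{1/2}$. Choose $c_z\asymp1$ so that the term of $-a(z):\nabla^2\phi_z$ coming from $\mathbf 1_{B(0,h)}$ has mass $\ell^d$. This term defines $\ell^d\nu_z$. The remaining terms of $\mathcal L\phi_z$ are bounded, because $|a(x)-a(z)|\le C|x-z|$. ∎

Place $M\asymp\ell^{-d}$ disjoint balls $B(y_i,\ell)$, called cells, in $B(0,\delta_0/4)$. In each $B(y_i,\ell/2)$, choose $k\asymp(\ell/h)^d$ sites at mutual distance at least $K_2h$. Take $K_2=1$ if $d\le2$. If $d\ge3$, take a constant $K_2\ge2$ so large that

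$$\phi_z-\phi_{z'}\ge c_1h/2\quad\text{on }B(z,c_1h)\tag{5.4}$$

for distinct sites $z,z'$ of the same cell.

A *configuration* $\omega$ is a choice of one site from each cell. Define

$$g_{\alpha,\omega}=\bar g_\alpha+\Phi_\omega,\qquad\Phi_\omega=\kappa\sum_{z\in\omega}\phi_z .$$

The summands have disjoint supports. For a small constant $\kappa>0$ we therefore have $\mathcal L\Phi_\omega\le m_0/2$, $K\|\Phi_\omega\|_\infty\le\delta$ and $g_{\alpha,\omega}\in C\mathcal G$. Set

$$D=\sqrt\delta\quad(d\le2),\qquad D=\delta_0/8\quad(d\ge3).$$

For small $h$ we have $h\le D\le\delta_0/8$, and Lemma 5.2 applies to every $g_{\alpha,\omega}$.

### 5.3 Proof of Theorem 5.1

Steps 1 and 3 use the covariance argument for linear reconstruction, as in [14].

**Step 1 (the terminal payoff).** Split $[0,1]^d$ into $m^d$ equal cubes. On each, place a translate of one $1$-Lipschitz bump of height $c/m$, with an independent random sign. The sum $g$ belongs to $\mathcal G$, and its norm in $L^2([0,1]^d)$ is a nonrandom number of order $1/m$.

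The bumps are orthogonal and have equal norms. So an orthogonal projection $\Pi$ of rank $n$ satisfies $\mathbb E\|\Pi g\|_2^2\le nm^{-d}\|g\|_2^2$. If $n\le m^d/2$, some $g$ is at distance at least $c/m$ from its range. Since $\Gamma^A(g)(T,\cdot)=g$ and the density of $X_T$ is bounded below on $[0,1]^d$, part (a) follows.

**Step 2 (reading the peaks from the price).** Let $J=\lfloor\delta_0/(8D)\rfloor\ge1$. For $0\le j<J$ and each site $z$, put $\alpha_j=1+8Dj$ and $t_{j,z}=t_{\alpha_j}(z)$.

Choose a smooth odd function $\zeta$, supported in $[-3,-2]\cup[2,3]$, with $\int_{-\infty}^0\zeta=1$. Choose $\psi\in C_c^\infty(B(0,1/2))$ equal to one on $B(0,1/4)$. Define

$$\Psi_{j,z}(t,x)=\frac1D\,\zeta\Big(\frac{t-t_{j,z}}D\Big)\psi\Big(\frac{x-z}h\Big),$$

$$(\mathcal Tu)_{j,z}=-\iint u\,\big(\partial_t\Psi_{j,z}+\operatorname{div}(a\nabla\Psi_{j,z})\big).$$

The boxes $[t_{j,z}-3D,t_{j,z}+3D]\times B(z,h/2)$ are disjoint subsets of $I\times B_0$, each of volume $O(Dh^d)$. The function integrated against $u$ is $O(D^{-1}h^{-2})$. Hence

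$$|\mathcal Tu|\le CD^{-1/2}h^{d/2-2}\,\|u\|_{L^2(I\times B_0)} .\tag{5.5}$$

Let $g=g_{\alpha_i,\omega}$ with $0\le i<J$, and let $\mathbf e_{i,\omega}$ be the indicator vector of $\{i\}\times\omega$. We claim that

$$\big|(\kappa\ell^d)^{-1}\mathcal Tv_g-\mathbf e_{i,\omega}\big|^2\le CM/k .\tag{5.6}$$

On the support of every $\Psi_{j,z}$ we have $|t-t_{i,z}|\ge2D$, and so $|t-t_{\alpha_i}(x)|>D$. By Lemmas 5.2 and 2.4, near each of the two halves of this support, either $v_g=g$ or $(\partial_t-\mathcal L)v_g=0$. We may therefore integrate by parts:

$$(\mathcal Tv_g)_{j,z}=\iint\Psi_{j,z}\,(\partial_t-\mathcal L)v_g+\iint\Psi_{j,z}\,f,\qquad f=\tilde b\cdot\nabla v_g-rv_g .$$

If $j\ne i$, the two halves are of the same type, and the first integral vanishes because $\int\zeta=0$. If $j=i$, the earlier half lies in the exercise region and the later half in the continuation region. By Lemma 5.3, the first integral is then

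$$-\int\psi\Big(\frac{x-z}h\Big)\mathcal Lg\,dx=\kappa\ell^d\,\mathbf 1_{\{z\in\omega\}}+O(h^d).$$

For the second integral, apply (4.2) on finitely many cylinders to get $\|\partial_tf\|_{L^2(I\times B_0)}\le C$. The time primitive of $\Psi_{j,z}$ is bounded and supported in its box. Integration by parts and the Cauchy–Schwarz inequality give

$$\sum_{j,z}\Big|\iint\Psi_{j,z}f\Big|^2\le CDh^d .$$

The left side of (5.6) is thus at most $C\ell^{-2d}(Mkh^{2d}+Dh^d)\le CM/k$, as claimed.

**Step 3 (the mean-square bound).** Choose $i$ and $\omega$ independently and uniformly, and put $\mathbf e^\circ=\mathbf e_{i,\omega}-\mathbb E[\mathbf e_{i,\omega}\mid i]$. The subtracted vector has squared length $M/k$, and $|\mathbf e^\circ|^2=M(1-1/k)$.

The covariance of $\mathbf e^\circ$ is block diagonal, with blocks $(Jk)^{-1}(\mathrm{Id}-k^{-1}\mathbf 1\mathbf 1^\top)$. So an orthogonal projection $\Pi$ of rank $n\le JkM/4$ satisfies $\mathbb E|\Pi\mathbf e^\circ|^2\le M/4$. By (5.6), for some $(i,\omega)$ the distance of $(\kappa\ell^d)^{-1}\mathcal Tv_g$ from the range of $\Pi$ is at least

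$$\sqrt M\,\big(\tfrac12-Ck^{-1/2}\big)\ge\tfrac14\sqrt M .$$

The last inequality needs $k$ to be large. For $d\ge2$ this holds when $h$ is small. For $d=1$ we now fix $K_1$ large enough.

Apply this to the image under $\mathcal T$ of a trunk space, and use (5.5) and (5.1). A space of dimension at most $cD^{-1}h^{-d}$ has worst-case error at least $c\,\ell^{d/2}D^{1/2}h^{2-d/2}$ in both output norms. Up to constants, these quantities are as follows.

| | Dimension | Error |
|---|---|---|
| $d=1$ | $h^{-2}$ | $h^{5/2}$ |
| $d=2$ | $h^{-5/2}\log^{-1/2}(1/h)$ | $h^{7/4}\log^{1/4}(1/h)$ |
| $d\ge3$ | $h^{-d}$ | $h^{3/2}$ |

Choosing $h$ so that the error bound equals $2\varepsilon$ proves part (b).

**Step 4 (the path finds the peaks).** Let $d\ge3$, so that $M\asymp h^{1-d}$ and $k\asymp h^{-1}$. Write $g_\omega=g_{1,\omega}$ and $I'=[t_*-4\delta_0,t_*-3\delta_0]$. By Lemma 5.2, $v_{g_\omega}=g_\omega$ on $I'\times B(0,\delta_0/2)$.

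Suppose that $\omega$ and $\omega'$ differ in at least $M/2$ cells, and let

$$Z=\bigcup_{z\in\omega\setminus\omega'}B(z,c_1h).$$

By (5.4), the two prices differ by at least $ch$ on $I'\times Z$. The volume of $Z$ is only of order $Mh^d\asymp h$, but we show that $X$ visits it with probability bounded below.

Let $Y=\int_{T-I'}\mathbf 1_Z(X_s)\,ds$. Lemma 2.4 and the Markov property give

$$\mathbb EY\ge ch,\qquad\mathbb EY^2\le C\,\mathbb EY\,\sup_x\int_Z|x-y|^{2-d}\,dy .$$

The centres of the balls are $\ell$-separated and lie in a bounded set. A ball whose centre is within $\ell/2$ of $x$ contributes at most $Ch^2$ to the integral. The others together contribute at most $Ch^d\ell^{-d}=Ch$. Hence $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge c$, and

$$\|\Gamma^A(g_\omega)-\Gamma^A(g_{\omega'})\|_{\mathcal S^2}\ge c_2h .$$

By Lemma 2.4, the same norm is at most $Ch$ for all pairs of configurations.

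At most $2^Mk^{M/2}$ configurations differ from a given one in fewer than $M/2$ cells. A greedy selection therefore gives at least $(k/4)^{M/2}$ configurations that pairwise differ in at least $M/2$ cells.

Suppose that an $n$-dimensional space approximates all their prices within $c_2h/3$. The approximants are $c_2h/3$-separated and lie in a ball of radius $Ch$ in that space. Comparing volumes gives $(k/4)^{M/2}\le C^n$, and thus

$$n\ge cM\log k\ge c\,h^{1-d}\log(1/h).$$

Taking $h$ to be a large constant multiple of $\varepsilon$ proves part (c). ∎

**Remark 5.4 (European options).** Up to maturity, the European operator $\Gamma^E$ also needs $\Theta(\varepsilon^{-d})$ trunks. Step 1 above gives the lower bound. By linearity and the moment estimates, the space $\Gamma^E(E_0)$ gives the upper bound, with $E_0$ from the proof of Theorem 4.4. On $[0,T]$, early exercise therefore changes the trunk count by at most a constant factor. Before maturity the two operators differ. In the Black–Scholes model, European prices are Gaussian convolutions and hence analytic, whereas American prices retain the peaks of the payoff until the exercise boundary reaches them.

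**Remark 5.5 (Scope).** The results count trunks and do not bound the size of the individual networks. The exact powers of the logarithm before maturity are not determined, although part (c) shows that a logarithm is necessary in $\mathcal S^2$ for $d\ge3$. The lower bounds concern the whole Lipschitz class. A smaller family, such as the puts of [3, Section 7], obeys the upper bounds and may need fewer trunks.
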